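# Soft GRAND without Tilt Closure: Shtarkov Complexity and Uniform Gallager-Exponent Preservation on Memoryless Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft guessing decoder must choose its query order knowing only that the correction posterior of a finite-input memoryless channel belongs to a given family. Razeghi proved that the posterior-envelope order attains Gallager's uniform-input exponent, under regularity conditions, if the family contains the power tilts of the true posterior and its conditional Shtarkov sum $C_n$ is subexponential outside a sufficiently rare set of observations.

For every separable family, we construct one order whose uniform-subset ensemble error probability is at most $\exp\{c\sqrt{n(1+\mathbb E\ln C_n)}\}$ times the sum of the maximum-likelihood error probability and the probability that one wrong query hits the codebook. The bound holds for all blocklengths, all code sizes, and all memoryless channels with posterior in the family. The constant $c$ depends only on the input alphabet size. Neither tilt closure nor a tail condition is assumed.

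We prove a converse for the symmetric channels generated by the family when the law of the side information is unrestricted. Gallager's exponent is attainable uniformly over these channels at every rate if and only if $L_n=\sup\ln C_n$ is $o(n)$. Up to $O(\ln n)$, the logarithm of the minimax error ratio, maximized over code sizes, lies between constant multiples of $L_n^2/n$ and $\sqrt{n(1+L_n)}$. Binary families attain both orders. For posteriors bounded away from zero, a Hellinger covering quantity determines this logarithm up to constant factors and $O(\ln n)$.

## 1. Introduction

Soft Guessing Random Additive Noise Decoding (GRAND) adds candidate corrections to a reference decision until a codeword appears [2], [3]. Querying by decreasing posterior probability gives maximum-likelihood (ML) decoding. When the posterior is known only to lie in a family $\mathcal V$, one order must serve all members of the family.

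Razeghi [1] orders corrections by the supremum of their posterior probabilities over $\mathcal V$. The sum $C_n(r^n)$ of this envelope is the conditional Shtarkov sum, and its logarithm equals the minimax rank regret up to $O(\ln n)$. For an input alphabet of size $a$, the main theorem of [1] shows that the envelope order attains Gallager's uniform-input random-coding exponent under three hypotheses:

- The family contains the conditional power tilts of the true posterior for $\rho\in[0,1]$.
- The bound $\ln C_n=o(n)$ holds outside observation sets of probability at most $a^{-\kappa n+o(n)}$, where $\kappa>1$.
- The matched rank-moment spectrum is continuously differentiable, and the conditional entropy is nondegenerate.

The conclusion is asymptotic for each fixed channel, and no necessity statement is given.

We show that the Shtarkov sum of the family, with no tilts added, controls the attainable error probability at every blocklength. This requires a different order, since the envelope order can lose exponent even when $C_n\le2$ (Example 1). Families are assumed to be separable in the sense of Definition 2, which replaces the measurability assumption in [1]. The results are as follows.

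1. **A finite-block bound without tilt closure.** One order has, for every memoryless channel with posterior in $\mathcal V$ and every $\rho\ge0$, a $\rho$th rank moment within the factor
$$\exp\{O(n^{\rho/(1+\rho)}(1+\mathbb E\ln C_n)^{1/(1+\rho)})\}$$
of the matched moment. Its logarithmic error ratio to ML decoding (Definition 1) is $O(\sqrt{n(1+\mathbb E\ln C_n)})$ for all code sizes (Theorem 1). The constants depend only on $a$ and $\rho$. In particular, Gallager's exponent and the whole positive moment spectrum are attained whenever $n^{-1}\ln C_n\to0$ in probability.

2. **A necessary and sufficient condition.** Consider all symmetric channels with posterior in $\mathcal V$ and an arbitrary side-information law. Let $\Delta_n^\star$ be the minimax logarithmic error ratio, maximized over code sizes, and let $L_n=\sup\ln C_n$. Then
$$\frac{L_n^2}{576a^2n}-O(\ln n)\le\Delta_n^\star\le O\big(\sqrt{n(1+L_n)}\big).$$
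Gallager's exponent can be attained uniformly over this class at every rate exactly when $L_n=o(n)$ (Theorem 3).

3. **Sharpness.** Two binary families with the same $L_n$ attain the two sides of this inequality, up to constant factors and $O(\ln n)$. The power $1/(1+\rho)$ in the moment bound is optimal for every $\rho>0$ (Theorem 5).

4. **The exact order for positive families.** If the posteriors are bounded away from zero, $\Delta_n^\star$ has the order of a Hellinger covering complexity, up to $O(\ln n)$ (Theorem 4). For crossover probabilities in $[1/8,1/4]$ that are Hölder of order $\theta\le1$ in $b$-dimensional side information, this order is $n^{b/(2\theta+b)}$.

We make no claim that the orders can be generated efficiently.

## 2. Related Work

Feder and Lapidoth [4] construct universal decoders by interleaving the ranked lists of representative channels, under a separability condition on likelihood ratios. Our order uses their interleaving device. Feder and Merhav [5] develop the competitive minimax criterion, in which an error probability is divided by its matched value. Merhav [6] gives a sufficient condition for competing with a class of decoding metrics.

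Elkayam and Feder [7] merge metrics through their pairwise error probabilities and prove an asymptotic minimax property. Their universality theorem assumes a subexponential representative family that dominates the metrics pointwise, possibly outside a rare set. They treat Gaussian MIMO channels with intersymbol interference in [8]. Hayashi [9] constructs universal codes for parametric families with general outputs, with a guaranteed exponent below Gallager's. Universal and mismatched noise guessing on discrete additive channels is studied in [10], [11]. Our representatives approximate the true posterior only in Hellinger distance, and we do not require pointwise control of likelihood ratios or ranks.

Arıkan [12] relates guessing moments to conditional Rényi entropy. Sundaresan [13] characterizes minimax guessing redundancy at a fixed moment order by a divergence radius of the uncertainty set. That divergence compares tilted distributions. We bound the loss on both sides through the untilted family and obtain one order for all moments. The invariance of a guessing order under tilting, studied in [14], is what allows one order to suffice. Exponential tightness of the random-coding bound for the ensemble is classical [15]; Lemma 1 supplies a version uniform over channels.

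The comparison of Hellinger entropy with redundancy by hypothesis testing is standard [16], [17], and square-root entropy bounds on log-loss regret appear in [18]. Lemma 2 is an elementary statement of these two kinds. We also use Talagrand's inequality for control by several points [19]. Its application to subadditive functions follows Schechtman [20].

## 3. Channel Model and Error Ratio

### 3.1 Corrections, orders, and codebooks

We use the memoryless model of [1], with natural logarithms. The input alphabet is an Abelian group $\mathcal A$ of size $a\ge2$. A channel $W$ has output $R$ in a standard Borel space $\mathcal R$, and $h:\mathcal R\to\mathcal A$ is a fixed measurable reference decision. Under a uniform input $X$, the correction is $Z=X\ominus h(R)$. Write $\mu$ for the law of $R$ and $p(\cdot|r)$ for the posterior of $Z$. The pairs $(Z_i,R_i)$ are i.i.d.

An *order* $\pi$ assigns measurably to each $r^n$ a list of all elements of $\mathcal A^n$. Let $G$ be the position of $Z^n$ in the list assigned to $R^n$. The matched order $\pi^{\rm m}$ sorts by decreasing posterior probability and has rank $G^{\rm m}$. Put
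$$\mathsf H=\sum_{j=1}^{a^n}\frac1j\le1+n\ln a .$$

The codebook is a uniformly chosen $M$-subset of $\mathcal A^n$, where $2\le M\le a^n$. One wrong query hits it with probability $\beta_M=(M-1)/(a^n-1)$. Let $f_M(k)$ be the probability that at least one of $k$ distinct wrong queries hits it. The rank–collision identity and the collision bounds of [1] state that the ensemble error probability is $\bar P_n(\pi,W,M)=\mathbb Ef_M(G-1)$, where
$$(1-e^{-1})\min\{1,\beta_Mk\}\le f_M(k)\le\min\{1,\beta_Mk\}.$$
Also $f_M(k)\ge f_2(k)=\beta_2k$. Consequently,
$$\tfrac12\,\mathbb E\min\{1,\beta_MG\}\le\bar P_n+\beta_M\le2\,\mathbb E\min\{1,\beta_MG\},\tag{1}$$
$$\beta_2(\mathbb EG-1)\le\bar P_n\le\beta_M(\mathbb EG-1).\tag{2}$$

**Definition 1 (Logarithmic error ratio).** Set
$$\Delta_n(\pi,W,M)=\ln\frac{\bar P_n(\pi,W,M)+\beta_M}{\bar P_n(\pi^{\rm m},W,M)+\beta_M},\qquad \Delta_n(\pi,W)=\max_{2\le M\le a^n}\Delta_n(\pi,W,M).$$

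The term $\beta_M$ keeps the ratio finite on noiseless channels, where ML decoding never errs. For every order,
$$\bar P_n\ge\beta_M\,\mathbb P\{G\ge2\}\ge\beta_M\Big(1-\big(\mathbb E\max_zp(z|R)\big)^n\Big).\tag{3}$$
Thus, for a fixed channel with $H(Z|R)>0$, this term changes the ratio by a factor of at most $2+o(1)$.

### 3.2 Power tilts

Throughout, $\rho\ge0$ and $\alpha=1/(1+\rho)$. For a nonzero nonnegative vector $w$ and a probability mass function (pmf) $p$ on $\mathcal A$, define
$$w^{[\rho]}(z)=\frac{w(z)^\alpha}{\sum_{z'}w(z')^\alpha},\qquad J_\rho(p)=\Big(\sum_zp(z)^\alpha\Big)^{1/\alpha}\in[1,a^\rho].$$
A list sorted by decreasing $\prod_iw_i(z_i)$ is also sorted by the pmf $\prod_iw_i^{[\rho]}(z_i)$. Its rank function therefore satisfies
$$G_w(z^n)\le\prod_i\frac1{w_i^{[\rho]}(z_i)}\qquad\text{for every }\rho\ge0.\tag{4}$$

The matched spectrum and Gallager's uniform-input exponent at normalized rate $R_{\rm c}$ are, as in [1],
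$$\Lambda(\rho)=\ln\mathbb EJ_\rho(p(\cdot|R)),\qquad E_r(R_{\rm c},W)=\max_{0\le\rho\le1}\{\rho(1-R_{\rm c})\ln a-\Lambda(\rho)\}.$$

Let $\mu_\rho(dr)=e^{-\Lambda(\rho)}J_\rho(p(\cdot|r))\,\mu(dr)$. Under $\mathbb Q_\rho$, the pairs are i.i.d. with law $\mu_\rho(dr)\,p^{[\rho]}(z|r)$. We write $\mathbb E_\rho$ for its expectation and $q=\prod_ip^{[\rho]}(Z_i|R_i)$. Since $p=J_\rho(p)\,(p^{[\rho]})^{1+\rho}$, every measurable $F\ge0$ satisfies
$$\mathbb EF=e^{n\Lambda(\rho)}\,\mathbb E_\rho[q^\rho F].\tag{5}$$
For every order, summation over corrections gives $\mathbb E_\rho[1/(qG)]\le\mathsf H$. Together with (4), (5), and Jensen's inequality, this yields Arıkan's bounds [12]:
$$\mathbb E[G^\rho]\ge\mathsf H^{-\rho}e^{n\Lambda(\rho)},\qquad\mathbb E[(G^{\rm m})^\rho]\le e^{n\Lambda(\rho)}.\tag{6}$$

### 3.3 From rank moments to error probability

**Lemma 1 (Uniform tightness of Gallager's bound).** For every memoryless channel, every order, and every $0<\beta\le1$,
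$$\mathbb E\min\{1,\beta G\}\ge\frac1{2^{11}an^3\mathsf H}\min_{0\le\rho\le1}\beta^\rho e^{n\Lambda(\rho)}.$$

*Proof.* We first find $\rho\in[0,1]$ and an event $B$ such that
$$\mathbb Q_\rho(B)\ge\frac1{8n},\qquad(q/\beta)^\rho\min\{1,\beta/q\}\ge\frac1{8an}\quad\text{on }B.\tag{7}$$
Let $I_+$ be the set of $\rho\in[0,1]$ with $\mathbb Q_\rho\{q\ge\beta\}\ge1/2$. Define $I_-$ in the same way using $\{q\le\beta\}$. These two sets cover $[0,1]$. By dominated convergence, the law of $q$ under $\mathbb Q_\rho$ is weakly continuous in $\rho$, so both sets are closed.

If $0\in I_-$, take $\rho=0$ and $B=\{q\le\beta\}$. If $1\in I_+$, take $\rho=1$ and $B=\{q\ge\beta\}$. Otherwise both sets are nonempty, and connectedness gives a point $\rho\in I_+\cap I_-$.

In this last case, put $b=-\ln\beta$ and $\xi_i=-\ln p^{[\rho]}(Z_i|R_i)$. These variables are i.i.d. and nonnegative, with
$$\mathbb Q_\rho\{\xi_i>u\}\le ae^{-u}.\tag{8}$$
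Take independent copies $\xi_i'$ and set $T_j=\sum_{i\le j}\xi_i'+\sum_{i>j}\xi_i$. Each $T_j$ has the law of $-\ln q$. The event $T_0\ge b\ge T_n$ has probability at least $1/4$. Hence, for some fixed $j$, the event $T_{j-1}\ge b\ge T_j$ has probability at least $1/(4n)$. On this event, $T_{j-1}\le b+\xi_j$. By (8), the event $B=\{b\le-\ln q\le b+\ln(8an)\}$ satisfies (7).

Now let $\delta=1/(16n\mathsf H)$. Markov's inequality gives $\mathbb Q_\rho\{qG\le\delta\}\le1/(16n)$. When $qG>\delta$, we have $\min\{1,\beta G\}\ge\delta\min\{1,\beta/q\}$. Restricting (5) to $B\cap\{qG>\delta\}$ gives
$$\mathbb E\min\{1,\beta G\}\ge\beta^\rho e^{n\Lambda(\rho)}\cdot\frac1{16n}\cdot\frac\delta{8an}.\qquad\square$$

**Corollary 1 (Moment criterion).** Let $K_n=2^{13}an^3\mathsf H$. For every memoryless channel and every order,
$$\Delta_n(\pi,W)\le\ln K_n+\max_{0\le\rho\le1}\{\ln\mathbb E[G^\rho]-n\Lambda(\rho)\}.$$

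*Proof.* Apply (1) to the numerator and denominator in Definition 1. Bound the denominator by Lemma 1. In the numerator, use $\min\{1,x\}\le x^\rho$ at the minimizing $\rho$. $\square$

## 4. Hellinger Covering and Shtarkov Complexity

**Definition 2 (Separable posterior family).** A nonempty family $\mathcal V=\{p_\nu\}$ of measurable kernels from $\mathcal R$ to $\mathcal A$ is *separable* if it has a countable subfamily $\mathcal V_0$ with the following property: on each finite set of observations, every member of $\mathcal V$ is a limit of members of $\mathcal V_0$.

Countable families are separable. So are families that depend continuously, at each observation, on a parameter in a separable metric space. These are the cases in which [1] verifies measurability of the envelope. The conditional Shtarkov sum is
$$C_n(r^n)=\sum_{z^n}\sup_\nu\prod_{i=1}^np_\nu(z_i|r_i)\in[1,a^n].$$

For nonnegative vectors on $\mathcal A$, put $d(w,w')=\sum_z(\sqrt{w(z)}-\sqrt{w'(z)})^2$.

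**Definition 3 (Covering complexity).** Let $I\subseteq\{1,\dots,n\}$. A *net* for $r_I=(r_i)_{i\in I}$ is a finite nonempty set of centers, each a tuple $(u_i)_{i\in I}$ of pmfs on $\mathcal A$. Its *radius* is
$$\sup_\nu\min_u\sum_{i\in I}d(p_\nu(\cdot|r_i),u_i).$$
Let $\psi(r_I)$ be the infimum of $\ln N+D$ over nets of size $N$ and radius $D$.

The infimum may be restricted to rational centers and the supremum to $\mathcal V_0$, so $\psi$ is measurable. Restricting nets and taking products of nets shows that, for disjoint $I$ and $I'$,
$$\psi(r_I)\le\psi(r_{I\cup I'})\le\psi(r_I)+\psi(r_{I'}),\qquad0\le\psi(r_I)\le2|I|.\tag{9}$$

We use the Bhattacharyya union bound in the following form. If $P_1,\dots,P_N$ have pairwise Bhattacharyya coefficients at most $\tau$, their disjoint ML decision regions satisfy
$$P_j(B_j)\ge1-(N-1)\tau.\tag{10}$$
The coefficient of two pmfs is $1-d/2$, and coefficients multiply under products.

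**Lemma 2 (Comparison of complexities).** At every observation $r^n$,
$$\frac{(\ln C_n)^2}{9an}\le\psi\le3\ln C_n+5.$$

*Proof.* Put $N=\lfloor2C_n\rfloor+1\le3C_n$ and $D=2\ln(2N)$. Suppose that $N$ members of $\mathcal V$ have pairwise summed distances greater than $D$ at $r^n$. Their product posteriors then have coefficients at most $1/(2N)$. By (10),
$$C_n\ge\sum_jP_j(B_j)\ge N/2>C_n,$$
a contradiction. Greedy selection therefore gives a net with fewer than $N$ centers and radius at most $D$. Hence $\psi\le3\ln N+2\ln2\le3\ln C_n+5$.

For the other bound, take any net of size $N$ and radius $D$. For $\eta>0$, the Cauchy–Schwarz inequality gives
$$p(z)\le\big(\sqrt{u(z)}+\sqrt{d(p,u)}\big)^2\le(u(z)+\eta)\big(1+d(p,u)/\eta\big).$$
Multiply over coordinates, using the nearest center for each member, and sum over centers and corrections. This gives $C_n\le N(1+a\eta)^ne^{D/\eta}$. Optimizing $\eta$ and then the net yields $\ln C_n\le\psi+2\sqrt{an\psi}$. Since $\psi\le2n\le an$, the right side is at most $3\sqrt{an\psi}$. $\square$

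Talagrand's inequality [19, Theorem 3.1.1] states the following. Let $\ell\ge2$ be an integer and $A$ a measurable subset of a product probability space. Let $v(r^n)$ be the minimum, over $y^1,\dots,y^\ell\in A$, of the number of indices $i$ with $r_i\notin\{y_i^1,\dots,y_i^\ell\}$. Then
$$\mathbb E\,\ell^{\,v}\le\mathbb P(A)^{-\ell}.$$
On a standard Borel space, measurability of $v$ is handled by approximating $A$ from inside by compact sets in a compatible Polish topology.

**Lemma 3 (Deletion bound).** Let $\sigma$ be a probability measure on $\mathcal R$ with $\sigma^n\{\psi<t\}\ge1/2$, and let $\ell\ge2$ be an integer. Define
$$g(r^n)=\min\{n-|I|:\psi(r_I)<\ell t\}.$$
Then $\int\ell^{\,g}\,d\sigma^n\le2^\ell$.

*Proof.* Take $A=\{\psi<t\}$, and choose $y^1,\dots,y^\ell\in A$ attaining $v(r^n)$. Let $I$ be the set of coordinates where $r^n$ agrees with at least one of these points. Split $I$ into $\ell$ parts so that $r^n$ agrees with $y^j$ on the $j$th part. By (9), $\psi(r_I)\le\sum_j\psi(y^j)<\ell t$. Thus $g\le v$, and Talagrand's inequality applies. $\square$

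## 5. Rank Moments and Error Exponents without Tilt Closure

### 5.1 Smoothed centers

Hellinger approximation gives no multiplicative control of small posterior probabilities, and tilting magnifies these probabilities. The next inequality measures the resulting loss when the decoder keeps its weights above a positive floor.

**Lemma 4 (One-letter mismatch bound).** Let $p$ be a pmf, and let $w(z)\ge\delta>0$ for all $z$. For every $\rho\ge0$,
$$\sum_zp(z)\,w^{[\rho]}(z)^{-\rho}\le J_\rho(p)\exp\{(1+\rho)\,\delta^{\alpha-1}d(p,w)\}.$$

*Proof.* Put
$$U=\sum_zp(z)w(z)^{\alpha-1},\qquad V=\sum_zw(z)^\alpha,\qquad T=\sum_zp(z)^\alpha\ge1.$$
The left side equals $(U^\alpha V^{1-\alpha})^{1/\alpha}$, which is at most $(\alpha U+(1-\alpha)V)^{1/\alpha}$.

For $x\ge0$, two applications of the arithmetic–geometric mean inequality give
$$x^{2\alpha}+(1-\alpha)x^2+\alpha\ge x^{2\alpha}+x^{2-2\alpha}\ge2x.$$
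Equivalently, $\alpha x^2+1-\alpha\le x^{2\alpha}+(x-1)^2$. Set $x=\sqrt{p(z)/w(z)}$, multiply by $w(z)^\alpha$, and sum over $z$. We obtain
$$\alpha U+(1-\alpha)V\le T+\delta^{\alpha-1}d(p,w)\le T\exp\{\delta^{\alpha-1}d(p,w)\}.$$
Raising this to the power $1/\alpha$ proves the claim. $\square$

To *interleave* $N$ lists, cycle through them and skip entries that have already appeared [4]. The resulting rank is at most $N$ times the rank in any one of the lists. Define
$$\phi_\rho(k)=5(1+\rho)(an)^{1-\alpha}k^\alpha.$$

**Lemma 5 (A list for one observation).** Suppose that $\psi(r_I)<k\le an$, and put $m=n-|I|$. There is a list whose rank function satisfies, for all $\nu$ and all $\rho\ge0$,
$$\sum_{z^n}G(z^n)^\rho\prod_ip_\nu(z_i|r_i)\le a^{\rho m}e^{\phi_\rho(k)}\prod_iJ_\rho(p_\nu(\cdot|r_i)).\tag{11}$$

*Proof.* Choose a net for $r_I$ with at most $e^k$ centers and radius at most $k$. Put $\delta=k/(an)$. For each center $u$, let $w_i=u_i+\delta$ for $i\in I$, and let $w_i\equiv1$ otherwise. Sort the corrections by $\prod_iw_i(z_i)$, and interleave these lists over all centers.

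Fix $\nu$ and take its nearest center. Since $(\sqrt{x+\delta}-\sqrt x)^2\le\delta$,
$$\sum_{i\in I}d(p_\nu(\cdot|r_i),w_i)\le2k+2an\delta=4an\delta.$$
Use $G\le e^kG_w$ and (4). Apply Lemma 4 to the coordinates in $I$. Each remaining coordinate contributes $a^\rho\le a^\rho J_\rho$. This gives (11) with
$$\rho k+4(1+\rho)an\delta^\alpha$$
in place of $\phi_\rho(k)$. Since $k=an\delta\le an\delta^\alpha$, this quantity is at most $\phi_\rho(k)$. $\square$

### 5.2 The finite-block bound

**Theorem 1 (Exponent preservation without tilt closure).** Let $\mathcal V$ be separable. For every $n$ there is an order $\pi_n$, depending only on $\mathcal V$ and $n$, with the following property. Let $W$ be any memoryless channel whose correction posterior agrees $\mu$-almost everywhere with a member of $\mathcal V$, and put
$$\bar\psi=\mathbb E\psi(R^n)\le5+3\,\mathbb E\ln C_n(R^n).$$
Then, for every $\rho\ge0$,
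$$\ln\mathbb E[G^\rho]\le n\Lambda(\rho)+c_{a,\rho}\,n^{\rho/(1+\rho)}(1+\bar\psi)^{1/(1+\rho)},\tag{12}$$
and
$$\Delta_n(\pi_n,W)\le c_a\sqrt{n(1+\bar\psi)}.\tag{13}$$
The constants depend only on their subscripts.

*Proof.* The bound on $\bar\psi$ follows from Lemma 2.

*Construction.* For each integer $1\le k\le an$, let $m_k(r^n)$ be the least integer $m\ge0$ for which some list satisfies (11) for all $\nu$ and $\rho$. Every list satisfies (11) with $m=n$, so this number exists. Select the first list attaining it, in a fixed enumeration of the finitely many lists. By continuity, it suffices to check (11) on $\mathcal V_0$ and at rational $\rho$. The selection is therefore measurable. Let $\pi_n$ interleave the $an$ selected lists.

Integrating (11) gives, for each $k\le an$,
$$\mathbb E[G^\rho]\le(an)^\rho\,e^{\phi_\rho(k)+n\Lambda(\rho)}\int a^{\rho m_k}\,d\mu_\rho^n.\tag{14}$$

*Complexity under the tilted observation law.* Fix $\rho$ and put $\ell=\lfloor a^\rho\rfloor+1\ge2$. Since $1\le J_\rho\le a^\rho$, we have $\mu_\rho\le\ell\mu$. Thus
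$$\mu=\ell^{-1}\mu_\rho+(1-\ell^{-1})\mu'$$
for some probability measure $\mu'$.

Draw a sample from $\mu_\rho^n$, and color its coordinates independently and uniformly with $\ell$ colors. Keeping one color class and redrawing all other coordinates from $\mu'$ produces a sample from $\mu^n$. By monotonicity in (9), each color class has expected complexity at most $\bar\psi$. By subadditivity,
$$\int\psi\,d\mu_\rho^n\le\ell\bar\psi.$$

*Moment bound.* Put $t=2\ell(1+\bar\psi)$ and $k=\lceil\ell t\rceil\le3\ell^2(1+\bar\psi)$. Markov's inequality gives $\mu_\rho^n\{\psi<t\}\ge1/2$.

Suppose that $k\le an$, and let $g$ be as in Lemma 3. Lemma 5 gives $m_k\le g$. Since $a^\rho\le\ell$, Lemma 3 bounds the integral in (14) by $2^\ell$. Hence
$$\ln\mathbb E[G^\rho]-n\Lambda(\rho)\le\phi_\rho\big(3\ell^2(1+\bar\psi)\big)+\rho\ln(an)+\ell\ln2.\tag{15}$$
If $k>an$, then (15) holds because $\ln\mathbb E[G^\rho]\le\rho n\ln a\le\phi_\rho(k)$. Finally, $\rho\ln(an)\le(1+\rho)(an)^{1-\alpha}$. This proves (12), with $c_{a,\rho}$ bounded for $\rho\in[0,1]$.

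*Error bound.* We have $x=(1+\bar\psi)/n\le3$. For $\rho\in[0,1]$, it follows that $x^\alpha\le\sqrt{3x}$. Corollary 1 now gives (13), because $\ln K_n=O(\sqrt n)$. $\square$

**Corollary 2 (Spectrum and Gallager exponent).** In Theorem 1, suppose that $n^{-1}\ln C_n(R^n)\to0$ in probability. Then
$$n^{-1}\ln\mathbb E[G^\rho]\to\Lambda(\rho)\qquad\text{for every }\rho\ge0.$$
If $0<R_{\rm c}<1$ and $\log_aM_n=nR_{\rm c}+o(n)$, then
$$\liminf_{n\to\infty}-\frac1n\ln\bar P_n(\pi_n,W,M_n)\ge E_r(R_{\rm c},W).$$
If also $H(Z|R)>0$, the limit exists and equals $E_r(R_{\rm c},W)$, which is the matched exponent.

*Proof.* Bounded convergence gives $\bar\psi=o(n)$. The moment limit follows from (6) and (12). By (1), Lemma 1, and $\min\{1,x\}\le x^\rho$, the quantity $\bar P_n+\beta_{M_n}$ has exponent $E_r$ for both $\pi_n$ and the matched order. When $H(Z|R)>0$, (3) removes the additive term. $\square$

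The hypotheses of the main theorem in [1] imply that the true posterior belongs to $\mathcal V$ and that $n^{-1}\ln C_n\to0$ in probability. Corollary 2 therefore covers every separable family to which that theorem applies.

### 5.3 The envelope order

The same weak hypothesis suffices for the decoder of [1], once the tilts are added to the family.

**Proposition 1 (Adding tilts preserves subexponential complexity).** Let $\mathcal V$ be separable, and suppose that $n^{-1}\ln C_n(R^n)\to0$ in probability. Let $C_n'$ be the Shtarkov sum of
$$\mathcal V'=\{p_\nu^{[\rho]}:p_\nu\in\mathcal V,\ 0\le\rho\le1\}.$$
There are measurable sets $\mathcal T_n$ such that
$$\sup_{\mathcal T_n}\ln C_n'=o(n),\qquad n^{-1}\ln\mu^n(\mathcal T_n^{\rm c})\to-\infty.$$

*Proof.* The family $\mathcal V'$ is separable. Let $\psi'$ be its covering complexity, and fix $\eta>0$. By uniform continuity of $(p,\rho)\mapsto p^{[\rho]}$ and the bound $d\le2$, there is $\tau\in(0,1)$ such that
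$$d(p^{[\rho]},u^{[\rho']})\le\eta+\frac2\tau\,d(p,u)$$
for all pmfs $p,u$ and all $\rho,\rho'\in[0,1]$ with $|\rho-\rho'|\le\tau$. Tilting each center of a net along a grid of spacing $\tau$ gives
$$\psi'\le\eta n+(2/\tau)\psi+\ln(2/\tau).$$
Since $\eta$ is arbitrary, $\mathbb E\psi'=o(n)$.

Put $t_n=2(1+\mathbb E\psi')$, and choose integers $\ell_n\to\infty$ with $\ell_n\ge2$ and $\ell_nt_n=o(n)$. Let
$$\mathcal T_n=\{\psi'\le\ell_nt_n+2n/\sqrt{\ln\ell_n}\}.$$
Apply Lemma 3 to $\mathcal V'$. By (9), $\psi'\le\ell_nt_n+2g$, so Markov's inequality gives
$$\mu^n(\mathcal T_n^{\rm c})\le2^{\ell_n}e^{-n\sqrt{\ln\ell_n}}.$$
Lemma 2 gives the bound on $C_n'$. $\square$

**Example 1 (The unenlarged envelope can lose exponent).** Let $\mathcal V$ consist of the correction posteriors of the binary symmetric channels with crossover probabilities $0.1$ and $0.5$. Then $C_n\le2$. Let the first channel be the true one, and break ties lexicographically, as in [1].

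Every correction of weight at least $0.27n$ has the smallest possible envelope value, $2^{-n}$. If it also begins with $1$, it follows all $2^{n-1}$ corrections beginning with $0$. Given such a correction, the decoder errs with probability at least $1/2$. The envelope order therefore has error exponent at most
$$0.27\ln2.7+0.73\ln(0.73/0.9)<0.12.$$
At $R_{\rm c}=0.1$, however, $E_r\ge\ln1.25-0.1\ln2>0.15$.

## 6. Converse and Characterization of Uniform Exponent Preservation

### 6.1 Symmetric channels with side information

Let $\mathcal V$ be a separable family on a standard Borel space $\mathcal S$. For $p_\nu\in\mathcal V$ and any probability measure $\sigma$ on $\mathcal S$, draw $(S,Z)$ from $\sigma(ds)\,p_\nu(z|s)$, independently of the input $X$. The channel outputs
$$R=(X\ominus Z,\ S),$$
and the reference decision is the first component. Under uniform input, that component is uniform and independent of $(S,Z)$. The correction posterior is therefore $p_\nu(\cdot|S)$. BPSK with symmetric additive noise has this form, with $S$ the received magnitude.

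Let $\mathcal W(\mathcal V)$ be the class of all these channels. Define
$$\Delta_n^\star=\inf_\pi\sup_{W\in\mathcal W(\mathcal V)}\Delta_n(\pi,W),\qquad L_n=\sup_{s^n}\ln C_n(s^n),\qquad\Psi_n=\sup_{s^n}\psi(s^n).$$

Given $\nu$, $\rho$, and a law $\lambda$ on $\mathcal S$, let $W_{\nu,\lambda,\rho}$ be the channel with
$$\sigma(ds)\propto\frac{\lambda(ds)}{J_\rho(p_\nu(\cdot|s))}.$$
Its tilted observation law $\mu_\rho$ is $\mathrm{Unif}(\mathcal A)\times\lambda$. Thus, under $\mathbb Q_\rho$, the observation carries no information about $\nu$.

**Lemma 6 (A finite set of hard channels).** Fix $s^n$, and put $t=e^{\psi(s^n)/(64a)}/(8\mathsf H)$. There are channels $W_1,\dots,W_N\in\mathcal W(\mathcal V)$ such that every order satisfies
$$\frac1N\sum_{j=1}^N\mathbb Q^j\{q_jG>t\}\ge\frac14.$$
Here $\mathbb Q^j$ and $q_j$ are the tilted law and tilted product posterior of $W_j$ at $\rho=1$.

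*Proof.* Write $\psi=\psi(s^n)$. Select members of $\mathcal V$ greedily, with pairwise summed distances at $s^n$ greater than $\psi/2$. The selection cannot stop with fewer than $e^{\psi/2}$ members, since they would form a net with $\ln N+D<\psi$. Keep $N=\lceil\frac12e^{\psi/(64a)}\rceil$ of them, indexed by $\nu_1,\dots,\nu_N$.

For pmfs $p,p'$ with tilts $u=p^{[1]}$ and $u'=(p')^{[1]}$, we have $\sqrt p=u/\|u\|_2$ and $\|u\|_2\ge a^{-1/2}$. Hence
$$\|\sqrt p-\sqrt{p'}\|_2\le2\sqrt a\,\|u-u'\|_2\le4\sqrt a\,\|\sqrt u-\sqrt{u'}\|_2.$$
The tilts of the selected members thus have pairwise summed distances at least $\psi/(32a)$.

Let $\lambda$ be the empirical law of $s^n$, and set $W_j=W_{\nu_j,\lambda,1}$. The laws $\mathbb Q^j$ have pairwise Bhattacharyya coefficients at most
$$\Big(1-\frac\psi{64an}\Big)^n\le e^{-\psi/(64a)}.$$
By (10), there are disjoint events $B_j$, determined by $(Z^n,R^n)$, with $\mathbb Q^j(B_j)\ge1/2$.

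All the $\mathbb Q^j$ have the same observation marginal. At a fixed observation, each correction belongs to at most one $B_j$. If it also satisfies $q_jG\le t$, its conditional probability under $\mathbb Q^j$ is at most $t/G$. Summing and integrating gives
$$\sum_j\mathbb Q^j(B_j\cap\{q_jG\le t\})\le t\mathsf H\le N/4.$$
Subtracting this from $\sum_j\mathbb Q^j(B_j)\ge N/2$ proves the lemma. $\square$

### 6.2 Lower bounds and the characterization

**Theorem 2 (Converse).** For every separable family and every $n$,
$$\Delta_n^\star\ge\frac{\Psi_n}{64a}-\ln(32\mathsf H).\tag{16}$$
Moreover, put $R_0=1-\sup_{\nu,s}H(p_\nu^{[1]}(\cdot|s))/\ln a$. If $0<R_{\rm c}<R_0$ and $M_n=\lceil a^{nR_{\rm c}}\rceil$, there is $c>0$ such that, for all large $n$,
$$\inf_\pi\sup_{W\in\mathcal W(\mathcal V)}\Delta_n(\pi,W,M_n)\ge c\Psi_n-\ln(128\mathsf H).\tag{17}$$

*Proof.* Fix an order and $s^n$. By Lemma 6, some channel in the class has $\mathbb Q_1\{qG>t\}\ge1/4$. For this channel, (5) and (6) give
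$$\mathbb EG\ge\frac t4\,e^{n\Lambda(1)}\ge\frac t4\,\mathbb EG^{\rm m}.\tag{18}$$
By (2), $\Delta_n(\pi,W,2)=\ln(\mathbb EG/\mathbb EG^{\rm m})$. Taking the supremum over $s^n$ proves (16).

For (17), put $\beta=\beta_{M_n}\le2a^{-n(1-R_{\rm c})}$ and $\gamma=\frac12(R_0-R_{\rm c})\ln a$. Under $\mathbb Q_1$, the variable $-\ln q$ has mean at most $n(1-R_0)\ln a$. By (8), its variance is $O(n)$, uniformly over channels. Chebyshev's inequality gives $\mathbb Q_1\{q/\beta\ge e^{\gamma n}\}\ge7/8$ for all large $n$.

By (2) and (6), the denominator in Definition 1 is at most $\beta e^{n\Lambda(1)}$. Using (1) and (5) for the numerator, we obtain
$$e^{\Delta_n(\pi,W,M_n)}\ge\tfrac12\,\mathbb E_1\min\{q/\beta,\ qG\}\ge\tfrac1{16}\min\{e^{\gamma n},t\}.$$
Since $\psi\le2n$, this proves (17) with $c=\min\{\gamma/2,1/(64a)\}$. $\square$

**Theorem 3 (Shtarkov complexity is necessary and sufficient).** For every separable family and every $n$,
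$$\frac{L_n^2}{576a^2n}-\ln(32\mathsf H)\le\Delta_n^\star\le c_a\sqrt{6n(1+L_n)}.\tag{19}$$
The following statements are equivalent.

(i) $L_n=o(n)$.

(ii) $\Delta_n^\star=o(n)$.

(iii) For every $R_{\rm c}\in(0,1)$, some sequence of orders satisfies
$$\limsup_{n\to\infty}\ \sup_{W\in\mathcal W(\mathcal V)}\Big\{\frac1n\ln\bar P_n\big(\pi_n,W,\lceil a^{nR_{\rm c}}\rceil\big)+E_r(R_{\rm c},W)\Big\}\le0.$$

When they hold, the orders of Theorem 1 satisfy (iii) at all rates simultaneously.

*Proof.* The lower bound in (19) follows from (16) and Lemma 2. The upper bound follows from Theorem 1 with $\mathcal R=\mathcal A\times\mathcal S$. Thus (i) and (ii) are equivalent.

For $M_n=\lceil a^{nR_{\rm c}}\rceil$, (1) and (6) give
$$\bar P_n(\pi^{\rm m},W,M_n)+\beta_{M_n}\le4e^{-nE_r(R_{\rm c},W)}$$
for every channel. Together with (13), this shows that (i) implies (iii) for the orders of Theorem 1.

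Suppose that (i) fails. By Lemma 2, there is $\gamma>0$ with $\Psi_n>\gamma n$ for infinitely many $n$. For each such $n$ and each order, (18) provides a channel with
$$\mathbb EG\ge\frac{e^{n\Lambda(1)+\gamma n/(64a)}}{32\mathsf H}.$$
For large $n$, (2) gives $\bar P_n\ge\frac12a^{-n}\mathbb EG$. Also $E_r\ge(1-R_{\rm c})\ln a-\Lambda(1)$. The limit superior in (iii) is therefore at least $\gamma/(64a)-R_{\rm c}\ln a$. This is positive for all sufficiently small positive rates. $\square$

**Remark 1.** The necessity statement concerns attainment that is uniform over $\mathcal W(\mathcal V)$. Its proof uses the freedom to choose the side-information law. It makes no assertion about attainment channel by channel, or about subclasses in which that law is prescribed.

**Theorem 4 (Exact order for positive families).** Suppose that $\mathcal V$ is separable and $p_\nu(z|s)\ge\delta>0$ for all $\nu,z,s$. Then
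$$\frac{\Psi_n}{64a}-\ln(32\mathsf H)\le\Delta_n^\star\le\frac{2(\Psi_n+1)}{\sqrt\delta}+\ln K_n.$$

*Proof.* The lower bound is (16). For the upper bound, at each $s^n$ choose the first rational net, in a fixed enumeration, with $\ln N+D<\Psi_n+1$. This choice is measurable. Replace each center by the weights $w_i(z)=\max\{u_i(z),\delta\}$. This does not increase its distance from any member of $\mathcal V$. Interleave the corresponding sorted lists.

For $\rho\in[0,1]$, (4) and Lemma 4 bound the conditional $\rho$th moment by
$$N^\rho\exp\{2\delta^{-1/2}D\}\prod_iJ_\rho(p_\nu(\cdot|s_i)).$$
The factor before the product is at most $\exp\{2\delta^{-1/2}(\Psi_n+1)\}$. Integrate and apply Corollary 1. $\square$

## 7. Extremal and Hölder Posterior Families

### 7.1 Two families with the same Shtarkov complexity

Let $a=2$, $\mathcal S=\{1,\dots,n^2\}$, and $0<\epsilon\le1/2$. Let $\mathcal V_1$ consist of all kernels with $p(1|s)\in\{0,\epsilon\}$ for every $s$. Let $\mathcal V_2$ consist of all kernels with $p(1|s)\in\{(1-\epsilon)/2,(1+\epsilon)/2\}$ for every $s$.

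**Theorem 5 (Sharpness).** Both families have $L_n=n\ln(1+\epsilon)$. Their minimax ratios satisfy
$$\Delta_n^\star(\mathcal V_1)\ge\frac{n\sqrt\epsilon}{12}-\ln\mathsf H,\qquad\Delta_n^\star(\mathcal V_2)\le n\epsilon^2+\ln K_n.\tag{20}$$
For every $\rho>0$ and every order, some channel in $\mathcal W(\mathcal V_1)$ satisfies
$$\ln\mathbb E[G^\rho]-n\Lambda(\rho)\ge\rho\Big(\frac{n\,\epsilon^{1/(1+\rho)}}{12}-\ln\mathsf H\Big).\tag{21}$$

*Proof.* In both families, the one-letter Shtarkov sum is $1+\epsilon$. Thus $C_n\le(1+\epsilon)^n$, with equality when the entries of $s^n$ are distinct.

For (21), let $\lambda$ be uniform on $\mathcal S$. Choose $\nu$ uniformly from $\mathcal V_1$, and generate $(Z^n,R^n)$ from the tilted law $\mathbb Q_\rho$ of $W_{\nu,\lambda,\rho}$. Then $\nu$ is independent of $R^n$. The tilted crossover probabilities are $0$ and
$$\eta=\frac{\epsilon^\alpha}{\epsilon^\alpha+(1-\epsilon)^\alpha}\ge\frac{\epsilon^\alpha}2.$$
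By (5) and Jensen's inequality, the left side of (21) is at least $\rho\,\mathbb E_\rho\ln(qG)$. Since $1/(\mathsf HG)$ is a conditional pmf that does not depend on $\nu$, the average of this quantity over $\nu$ is at least
$$\rho\big(I(\nu;Z^n\mid R^n)-\ln\mathsf H\big).$$

The entries of $S^n$ are distinct with probability at least $1/2$. Given distinct entries, their $n$ crossover probabilities are independent fair choices between $0$ and $\eta$. Each choice is revealed when $Z_i=1$, which has probability $\eta/2$. Hence
$$I(\nu;Z^n\mid R^n)\ge\frac12\cdot\frac{n\eta\ln2}2\ge\frac{n\epsilon^\alpha}{12}.$$
This proves (21). Taking $\rho=1$ and $M=2$ gives the first part of (20).

For $\mathcal V_2$, monotonicity of Rényi entropy in its order gives
$$J_\rho(p)\ge\Big(\sum_zp(z)^2\Big)^{-\rho}=\Big(\frac2{1+\epsilon^2}\Big)^\rho.$$
Since $G\le2^n$, every order satisfies $\ln\mathbb E[G^\rho]-n\Lambda(\rho)\le\rho n\epsilon^2$. Corollary 1 gives the second part of (20). $\square$

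As $\epsilon$ ranges over $[1/n,1/2]$, $L_n$ ranges from constant to linear order. Throughout this range, both sides of (19) and the moment bound (12) are sharp up to constant factors and $O(\ln n)$. In particular, a family with bounded Shtarkov sum can force an error ratio of $\exp\{\Omega(\sqrt n)\}$.

**Remark 2 (The effect of tilt closure).** Suppose that a family contains the tilts $p_\nu^{[\rho]}$, $\rho\in[0,1]$, of all its members. Its envelope order then satisfies $G\le C_n/q$, as in [1]. By (5) and Corollary 1, $\Delta_n^\star\le L_n+\ln K_n$. Tilt closure thus improves the finite-block dependence on $L_n$. By Theorem 3, it is not needed for uniform attainability of the exponent.

### 7.2 Hölder crossover probabilities

**Corollary 3 (A nonparametric rate).** Fix an integer $b\ge1$ and $0<\theta\le1$. Let $\mathcal V$ consist of the binary kernels $p(1|s)=u(s)$, where $u:[0,1]^b\to[1/8,1/4]$ satisfies $|u(s)-u(s')|\le\|s-s'\|_\infty^\theta$. Then
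$$\Delta_n^\star=\Theta\big(n^{b/(2\theta+b)}\big).$$
Here $R_0>0$, and the minimax logarithmic ratio has the same order at every fixed rate in $(0,R_0)$.

*Proof.* The family is compact in the supremum norm and hence separable. On $[1/8,1/4]$, the distance $d$ is comparable to the squared difference of crossover probabilities. The Kolmogorov–Tikhomirov bound [21] provides a supremum-norm $\eta$-net of logarithmic size $O(\eta^{-b/\theta})$. Therefore $\Psi_n=O(\eta^{-b/\theta}+n\eta^2)$. Taking $\eta=n^{-\theta/(2\theta+b)}$ gives $\Psi_n=O(n^{b/(2\theta+b)})$.

For the reverse bound, put $m=\lfloor n^{1/(2\theta+b)}\rfloor$. Take a grid of $m^b$ points with spacing $1/m$, and include each point at least $\lfloor n/m^b\rfloor$ times in $s^n$. Every assignment of the values $1/8$ and $(1+m^{-\theta})/8$ to the grid satisfies the Hölder condition. It extends to a member of $\mathcal V$ by McShane extension and truncation.

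The Gilbert–Varshamov bound gives $\exp\{\Omega(m^b)\}$ assignments that differ pairwise on at least one eighth of the grid. Their summed distances are $\Omega(nm^{-2\theta})$. The square root of the summed distance is a metric. Thus any net either has at least this many centers or has radius $\Omega(nm^{-2\theta})$. It follows that $\Psi_n=\Omega(n^{b/(2\theta+b)})$.

The tilted crossover probabilities at $\rho=1$ are at most $1/(1+\sqrt3)<1/2$, so $R_0>0$. Theorems 2 and 4 complete the proof. $\square$

## 8. Conclusion

For finite-input memoryless channels with posterior in a separable family, the expected logarithmic Shtarkov sum bounds the loss of one soft query order at every blocklength. The order interleaves smoothed Hellinger approximations of the posteriors. It needs no tilted members and no tail assumption on the observations.

For the associated symmetric channels with unrestricted side-information law, sublinear worst-case Shtarkov regret is necessary and sufficient for uniform attainment of Gallager's exponent at all rates. Both quantitative bounds in terms of this regret have the best possible order, up to logarithmic terms. For posteriors bounded away from zero, Hellinger covering complexity determines the order of the loss, again up to logarithmic terms.
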